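# Vector-Valued Taut Strings and the Cheeger Constant: Dimension-Free Theory and Applications to Statistical Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory of taut strings is developed for tubes whose cross-section is an arbitrary symmetric convex body $K\subset\mathbb R^d$, with Cheeger constant $h$ and inradius $r$. In the tube around a standard Brownian path, over horizons $T\ge Cd/h^2$, a single curve is shown to minimize the expectation of every increasing convex cost of the Euclidean speed, up to a universal factor in the speed. The least $L^p$-mean speed is of order $h+p/r$. The analogous property fails for deterministic paths when $d\ge3$. For signals of variation at most $V$ in the norm dual to $K$, observed in Gaussian white noise of known level $\varepsilon$, we prove that the minimax squared $L^2$-risk is of order $\varepsilon^2d+(\varepsilon^2hV)^{2/3}$. The constants are independent of the norm, $d$, $\varepsilon$ and $V$, and a taut string with data-driven radius attains the bound. Applications to Lipschitz stable nonlinear inverse problems are given.

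**Key words:** taut string estimator; inverse problems; white noise; Cheeger constant; minimax risk

**MSC (2010):** 60G15, 60J65, 62C20, 62G08, 52A40

## 1 Introduction

Let $\mathscr X$ be a Banach space and $\mathcal A\colon\mathfrak D(\mathcal A)\subset\mathscr X\to L^2(0,1;\mathbb R^d)$ a possibly nonlinear operator. A state $x$ is to be recovered from the $d$-channel record

$$Y(t)=\int_0^tf(s)\,\mathrm ds+\varepsilon W(t),\qquad f=\mathcal A(x),\quad t\in[0,1],\tag{1.1}$$

where $W$ is a standard $d$-variate Brownian motion. A design of $n$ local averages with error variance $\sigma^2$ corresponds to $\varepsilon=\sigma n^{-1/2}$.

Kim, Pokojovy and Wan [11] proposed to solve such problems in two steps:

I) Estimate $f$ by the taut string method of [7, 19].

II) Invert $\mathcal A$ at this estimate by a deterministic method.

They proved the rate $n^{-1/2}$ in a negative Sobolev norm. Their first step treats the channels separately, so the tube is a cube, and the dependence on $d$ is not examined. With many channels, however, accuracy depends on exploiting what the channels have in common. This structure is expressed by the norm $\|\cdot\|$ in which the variation of $f$ is measured. The appropriate cross-section of the tube is then the unit ball $K$ of the dual norm.

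The scalar taut string has two outstanding properties. It minimizes all convex functionals of the derivative at once (see, e.g., [13]), and it attains the minimax rate for signals of bounded variation [8, 19]. We ask what remains of these properties for general $K$. Both answers are governed by the Cheeger constant

$$h=h(K):=\inf\Big\{\frac{\operatorname{Per}(E)}{\operatorname{vol}(E)}\ \Big|\ E\subset K,\ \operatorname{vol}(E)>0\Big\}.$$

Let $r$ be the inradius of $K$ and $\zeta$ a standard exponential random variable. Throughout, $c$, $C$ and $\asymp$ refer to universal positive constants.

1. **Universal minimality** (Theorem 2.2). Over horizons $T\ge Cd/h^2$, the optimal speed in the tube around $W$ is comparable to $h+\zeta/r$ for every increasing convex cost. One curve achieves this for all costs. For deterministic paths, no such curve need exist, even in a tube enlarged by any factor less than $d/2$ (Proposition 2.5).

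2. **Minimax risk** (Theorem 3.2). For signals of variation at most $V$, the minimax squared $L^2$-risk in (1.1) is $\asymp\varepsilon^2d+(\varepsilon^2hV)^{2/3}$, without any restriction on the parameters. A taut string attains it without knowledge of $V$.

3. **Explicit constants** (Theorems 2.6 and 3.4). The long-run energy of the Brownian taut string lies between $\lambda/45$ and $\lambda$, where $\lambda$ is the first Dirichlet eigenvalue of $K$. As $\varepsilon\to0$, the root mean square error of a suitably tuned taut string is within a factor $3.6$ of minimax, for every norm.

For $d=1$, Lifshits and Setterqvist [17] proved that the long-run energy exists and solved the related Markovian pursuit problem. Schertzer [23] described the renewal structure of the string. Lifshits and Podchishchailov [16] found the law of its slope, and with it the energy $\pi^2/24$ for $K=[-1,1]$. We know of no dimension-free counterpart for general $K$.

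For the Euclidean ball, our estimator is a continuous version of the group fused lasso [2]. Neykov [21] expressed the minimax risk over convex sets through a local entropy equation; see also [22]. That entropy still has to be computed for each class, and least squares methods can miss the minimax rate by a power of the dimension [6]. For the present classes we evaluate the risk and show that no such loss occurs. Cheeger constants of high-dimensional unit balls have been studied for other purposes by Naor [20].

Section 2 treats the Brownian taut string, and Section 3 the estimation and inverse problems. Examples follow in Section 4. The Appendix contains the duality for the obstacle problem.

## 2 Vector-Valued Taut Strings

### 2.1 Geometric and Probabilistic Tools

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $\|\cdot\|_*$ its dual and $K=\{\|z\|_*\le1\}$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\|\cdot\|_p$ for the corresponding $L^p$-norms.

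Clearly, $h(aK)=h/a$. By symmetry, there is a unit vector $e$ with $|\langle z,e\rangle|\le r$ on $K$. The divergence theorem for the field $\langle z,e\rangle e/r$ and the inclusion $r\mathbb B\subset K$ give

$$1/r\le h\le d/r.\tag{2.1}$$

**Lemma 2.1.** *Every probability density $q\in W^{1,1}(\mathbb R^d)$ satisfies*

$$h\le4\int|\nabla q|\,\mathrm dz\int\|z\|_*\,q\,\mathrm dz.$$

*Proof.* Assume $m=\int\|z\|_*q<\infty$. Intersecting a set of finite volume with a convex set does not increase its perimeter (cf. [18]). By the coarea formula and Markov's inequality,

$$\int|\nabla q|\ge\int_0^\infty\operatorname{Per}\big(\{q>t\}\cap2mK\big)\,\mathrm dt\ge\frac h{2m}\int_{2mK}q\ge\frac h{4m}.\qquad\square$$

We use two published results.

- **Cheeger sets** [1]. The infimum defining $h$ is attained by a unique set $K_0\subset K$, which is convex and of class $C^{1,1}$. For $d=1$, $K_0=K$.
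- **Reflection** [24]. For a smooth convex body $K_1$ with $0$ in its interior and outer normal $\nu$ (class $C^1$ suffices), there are continuous adapted processes $X\in K_1$ and $\ell$ with $X=W-\int_0^\cdot\nu(X)\,\mathrm d\ell$. Here $\ell(0)=0$, and $\ell$ is nondecreasing and grows only when $X\in\partial K_1$.

Let $\mathscr H=\{g\in W^{1,2}(0,T;\mathbb R^d)\mid g(0)=0\}$. The following facts on Borel path functionals $G$ are standard (cf. [4]).

- **(G1)** If $|G(w+g)-G(w)|\le L\|g'\|_2$ for all $g\in\mathscr H$, then $\mathbf Ee^{G(W)-\mathbf EG(W)}\le e^{L^2/2}$.
- **(G2)** If $G\ge0$ is even, $g\in\mathscr H$ and $s>0$, the Cameron–Martin formula gives
$$\mathbf EG(\sqrt sW+g)\ge e^{-\|g'\|_2^2/(2s)}\,\mathbf EG(\sqrt sW).$$
- **(G3)** If $G\ge0$ has symmetric convex superlevel sets, then $\mathbf EG(W+w)\le\mathbf EG(W)$ for every path $w$ (Anderson's inequality).

### 2.2 The Taut String

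Let $w\colon[0,T]\to\mathbb R^d$ be continuous with $w(0)=0$. Its *taut string of radius $\rho>0$* is the minimizer in

$$D_T(\rho;w):=\min\big\{\|g'\|_2^2\ \big|\ g\in\mathscr H,\ g(T)=w(T),\ w-g\in\rho K\text{ on }[0,T]\big\}.\tag{2.2}$$

We abbreviate $D_T(\rho):=D_T(\rho;W)$. The functional $\sqrt{D_T(\rho;\cdot)}$ satisfies the hypothesis of (G1) with $L=1$.

Let $J(u)$ denote the total variation of $u$ on $(0,T)$ with respect to $\|\cdot\|$. For $J(u)<\infty$, the integral $\int\langle u,\mathrm dw\rangle$ is defined by integration by parts. Splitting $w=g+(w-g)$ gives

$$\int\langle u,\mathrm dw\rangle\le\sqrt{D_T(\rho;w)}\,\|u\|_2+\rho J(u).\tag{2.3}$$

By Lemma A.1, the derivative of the taut string is the unique maximizer in

$$\tfrac12D_T(\rho;w)=\max_u\Big\{\int\langle u,\mathrm dw\rangle-\tfrac12\|u\|_2^2-\rho J(u)\Big\}.\tag{2.4}$$

### 2.3 Universal Minimality around a Brownian Path

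Call a random continuous curve $g$ *admissible* if $g(0)=0$ and $W(t)-g(t)\in K$ throughout its interval of definition. It may depend on the whole path of $W$.

**Theorem 2.2.** *For every symmetric convex body $K\subset\mathbb R^d$, the following assertions hold.*

*a) There is a locally Lipschitz admissible curve $g_*$ on $[0,\infty)$ such that, for all $T>0$ and all nondecreasing $\Phi\colon[0,\infty)\to[0,\infty)$,*

$$\frac1T\,\mathbf E\int_0^T\Phi(|g_*'|)\,\mathrm dt\le\mathbf E\,\Phi\big(192(h+\zeta/r)\big).$$

*b) Let $T\ge Cd/h^2$. Every absolutely continuous admissible curve $g$ on $[0,T]$ satisfies, for all convex nondecreasing $\Phi\ge0$,*

$$\frac1T\,\mathbf E\int_0^T\Phi(|g'|)\,\mathrm dt\ge\mathbf E\,\Phi\big(c(h+\zeta/r)\big).$$

*c) There is an adapted admissible curve whose expected length on $[0,T]$ is at most $2hT$ for all $T$.*

For $T\ge Cd/h^2$, the least $L^p$-mean speed is therefore $\asymp h+p/r$, uniformly in $1\le p<\infty$. By c), knowledge of the future shortens the curve only by a universal factor. In contrast, adversarial chasing of convex bodies costs a factor of order at least $\sqrt d$ [9].

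*Proof of a) and c).* We reflect $W$ near the Cheeger set and then smooth only the clock of the resulting curve.

*Step 1: Curvature.* By uniqueness, $K_0$ is symmetric, so $0\in K_0$. It minimizes $\operatorname{Per}-h\operatorname{vol}$ among its subsets. First variation along inward fields shows that its principal curvatures $\kappa_i\ge0$ satisfy $\sum_i\kappa_i\le h$ almost everywhere on $\partial K_0$.

Put $\delta=\operatorname{dist}(\cdot,K_0)$ and $\chi=\delta^2/2\in C^{1,1}$. Normal coordinates outside $K_0$ are locally bi-Lipschitz, since $\partial K_0$ is of class $C^{1,1}$. At almost every exterior point, the Hessian of $\chi$ has the eigenvalues $1$ and $\delta\kappa_i/(1+\delta\kappa_i)$. Hence

$$0\le\Delta\chi\le1+h\delta\quad\text{a.e. in }\mathbb R^d.$$

*Step 2: Local time.* Let $(X,\ell)$ be the reflection of $W$ in $K_1=K_0+r\mathbb B$, and put $\gamma=W-X$. On $K_1$ we have $|\nabla\chi|\le r$, and on its boundary $\nabla\chi=r\nu$.

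Apply Itô's formula to mollifications of $\chi$, which converge in $C^1(K_1)$. Passing to the limit and dividing by $r$, we obtain

$$\ell(t)=M(t)+b(t)-\frac{\chi(X(t))}r,\qquad M=\frac1r\int_0^\cdot\langle\nabla\chi(X),\mathrm dW\rangle.\tag{2.5}$$

Here $\mathrm d\langle M\rangle\le\mathrm dt$ and $0\le\chi(X)/r\le r/2$. The process $b$ is Lipschitz with $b(0)=0$, and (2.1) gives $0\le b'\le\frac12(1/r+h)\le h$.

In particular, $\mathbf E\ell(T)\le hT$. Since $\ell$ is the arc length of $\gamma$ and $K_1\subset2K$, applying the construction to $K/2$ proves c).

*Step 3: Smoothing the clock.* Let $\tilde M$ interpolate $M$ linearly between the successive times at which $M$ has moved by $r/4$. Keep $\tilde M$ constant after the last such time, if there is one. Then $|\tilde M-M|\le r/2$.

Suppose the slope of $\tilde M$ at $t$ exceeds $y$ in modulus, and put $\tau=r/(4y)$. The linear piece containing $t$ then lies in $[(t-\tau)_+,t+\tau]$. On this interval, $M$ must deviate by at least $r/8$ from its initial value. The exponential martingale inequality yields

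$$\mathbf P\big(|\tilde M'(t)|>y\big)\le2\exp\Big(-\frac{(r/8)^2}{4\tau}\Big)=2e^{-ry/64}.$$

Write $\gamma=\Gamma\circ\ell$, where $\Gamma$ is $1$-Lipschitz and is extended to $\mathbb R$ by constants. Define

$$g:=\Gamma\circ(\tilde M+b).$$

By (2.5), $|g-\gamma|\le r$. Thus $W-g\in K_0+2r\mathbb B\subset3K$, while $|g'|\le h+|\tilde M'|$.

Let $g_*$ be this curve for the body $K/3$. Its speed is stochastically dominated by $3h+192(\zeta+\log2)/r$, which is at most $192(h+\zeta/r)$ by (2.1). $\square$

Part a) also bounds the energy with both ends fixed:

$$\mathbf ED_T(\rho)\le d+Ch^2T/\rho^2.\tag{2.6}$$

Indeed, take $g_*$ for the body $\rho K/2$ and add $(t/T)(W(T)-g_*(T))$. The result competes in (2.2). Its derivative is the centered version of $g_*'$ plus the constant $W(T)/T$.

For the lower bound, we first replace the tube by a penalty. Let $N(w)=\int_0^T\|w\|_*\,\mathrm dt$. Let $\mathcal L_\beta$ be the compact set of Lipschitz functions $u$ with $\|u'\|\le\beta$ and $u(T)=0$, and define

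$$Q_\beta(w):=\max_{u\in\mathcal L_\beta}\Big\{\int\langle u,\mathrm dw\rangle-\tfrac12\|u\|_2^2\Big\}.\tag{2.7}$$

The next proof compares small ball probabilities at two noise levels, in the spirit of Kuelbs and Li [14].

**Lemma 2.3.** *For all $\beta,T>0$,*

$$Q_\beta(w)=\min_{g\in\mathscr H}\big\{\beta N(w-g)+\tfrac12\|g'\|_2^2\big\},\tag{2.8}$$

$$\frac{3(h\beta)^{2/3}T-d}{512}\le\mathbf EQ_\beta(W)\le C(h\beta)^{2/3}T.\tag{2.9}$$

*Proof.* The maximum of $\int\langle u,\mathrm d(w-g)\rangle=-\int\langle u',w-g\rangle$ over $\mathcal L_\beta$ equals $\beta N(w-g)$. This gives "$\le$" in (2.8). Let $u$ be the maximizer in (2.7) and $g=\int_0^\cdot u$. By the first-order condition, $u$ also maximizes the preceding linear functional, so equality holds.

The upper bound in (2.9) follows by inserting the curve $g_*$ for $\rho K$, with $\rho=(h^2/\beta)^{1/3}$.

For the lower bound, let $\omega$ be the lowest eigenvalue of $-\frac12\Delta+\|z\|_*$ on $L^2(\mathbb R^d)$. Let $\varphi$ be its normalized ground state, which is positive and bounded, and put $m=\int\|z\|_*\varphi^2$. Lemma 2.1 with $q=\varphi^2$ gives $\|\nabla\varphi\|_2\ge h/(8m)$. Therefore

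$$\omega\ge\frac{h^2}{128m^2}+m\ge\frac38h^{2/3}.\tag{2.10}$$

Fix $\alpha>0$ and put $Z(s)=\mathbf Ee^{-\alpha N(\sqrt sW)}$. By scaling, the lowest eigenvalue for the potential $\alpha\sqrt s\|z\|_*$ is $\omega_s=\omega\alpha^{2/3}s^{1/3}$. We claim that

$$e^{-\omega_sT}\le Z(s)\le8^{d/4}e^{-\omega_sT/4}.\tag{2.11}$$

By the Feynman–Kac formula and (G3), the corresponding ground state satisfies $e^{-\omega_sT}\varphi_s(z)\le Z(s)\sup\varphi_s$ for every $z$. This proves the left inequality.

For the right one, let $k_t$ be the Feynman–Kac kernel, which is dominated by the Gaussian kernel $p_t$. Splitting the time as $T/4+T/2+T/4$, we find

$$k_T(0,z)\le e^{-\omega_sT/2}\|p_{T/4}\|_2^2=e^{-\omega_sT/2}(\pi T)^{-d/2}.$$

Take the geometric mean of this bound and $p_T(z)$, and integrate in $z$. Since $\int\sqrt{p_T}=(8\pi T)^{d/4}$, the claim follows.

Now let $\tilde W$ be an independent copy of $W$, let $g$ attain (2.8) for $w=W$, and choose $\alpha=\beta/s$. We have

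$$N(W+\sqrt s\tilde W)\le N(W-g)+N(\sqrt s\tilde W+g).$$

Applying (G2) conditionally on $W$, and then Jensen's inequality, we get

$$Z(1+s)\ge Z(s)\,\mathbf Ee^{-Q_\beta(W)/s}\ge Z(s)\,e^{-\mathbf EQ_\beta(W)/s}.$$

For $s=1/512$, Equations (2.10) and (2.11) give

$$512\,\mathbf EQ_\beta(W)\ge\big(\tfrac14-\tfrac18\big)\,64\,\omega\beta^{2/3}T-d\ge3(h\beta)^{2/3}T-d.\qquad\square$$

To pass from energy to length, we glue a short curve to a slow one. The use of Calderón–Zygmund decompositions to build near-minimizers is classical (cf. [12]).

**Lemma 2.4.** *Let $g,g_*$ be absolutely continuous, vanish at $0$ and satisfy $w-g,\,w-g_*\in K$ on $[0,T]$, with $g_*'\in L^4$. For each $m>0$, there is $v\in\mathscr H$ with $w-v\in3K$ and*

$$\|v'\|_2^2\le3m\|g'\|_1+m^{-2}\|g_*'\|_4^4.$$

*Proof.* Note that $|g_*'|^2\le m^2+m^{-2}|g_*'|^4$. If $\|g'\|_1>mT$, take $v=g_*$.

Otherwise, consider the maximal dyadic subintervals $I$ of $[0,T]$ on which the mean of $|g'|$ exceeds $m$. These means are at most $2m$, and the total length of the intervals is at most $\|g'\|_1/m$. Outside them, $|g'|\le m$ almost everywhere.

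Put $v=g$ outside these intervals. On each $I$, let $v-g_*$ be the affine interpolant of $g-g_*$. Then $v-g_*\in2K$ everywhere, so $w-v\in3K$. With bars denoting means over $I$, we have $v'=g_*'-\overline{g_*'}+\overline{g'}$ on $I$. Hence

$$\int_I|v'|^2\le\int_I|g_*'|^2+2m\int_I|g'|.$$

Summing over $I$ and adding the complement proves the claim. $\square$

*Proof of Theorem 2.2 b).* Let $S=|g'(\theta)|$, where $\theta$ is independent and uniform on $[0,T]$.

*Step 1: The mean.* Fix a universal $a\in(0,1)$ with $3a^{2/3}/512\ge5a$. Let $\beta=ah^2$ and $T\ge d/(ah^2)$. Lemmas 2.3 and 2.4, together with a), give

$$4ah^2\le T^{-1}\mathbf EQ_\beta(W)\le3ah^2+\tfrac32m\,\mathbf ES+Cm^{-2}h^4.$$

Taking for $m$ a large universal multiple of $h$, we obtain $\mathbf ES\ge c_1h$ with a universal $c_1\in(0,1]$.

*Step 2: The tail.* Let $y\ge h$ and $\tau=r/y$. By (2.1), $\tau\le d/h^2\le T$ and $ry\ge1$. On any interval $[t,t+\tau]$,

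$$\int_t^{t+\tau}(|g'|-y)_+\ge\big(|\langle W(t+\tau)-W(t),e\rangle|-3r\big)_+,$$

where $e$ is the vector from Section 2.1. At least $T/(2\tau)$ such intervals fit into $[0,T]$ without overlap. With $\xi$ standard normal, it follows that

$$\mathbf E(S-y)_+\ge\frac1{2r}\,\mathbf P\big(4\sqrt{ry}\le|\xi|\le5\sqrt{ry}\big)\ge\frac1{4r}e^{-13ry}.$$

*Step 3: Comparison.* Put $c=c_1/52$ and $S_0=c(h+\zeta/r)$. For $0\le y\le c_1h/2$,

$$\mathbf E(S-y)_+\ge c_1h/2\ge\mathbf ES_0\ge\mathbf E(S_0-y)_+.$$

For larger $y$, Step 2 at the level $\max\{y,h\}\le2y/c_1$ gives

$$\mathbf E(S-y)_+\ge\frac1{4r}e^{-26ry/c_1}\ge\frac cre^{-r(y-ch)/c}=\mathbf E(S_0-y)_+.$$

Every convex nondecreasing $\Phi$ is a constant plus a nonnegative mixture of the functions $(\cdot-y)_+$, $y\ge0$. $\square$

Unlike its scalar counterpart, Theorem 2.2 does not reflect a property of all paths.

**Proposition 2.5.** *Let $d\ge3$ and $R>0$. There are a symmetric convex body $K$ and a piecewise linear path $w$ on $[0,1]$ with the following property. If $u$ is absolutely continuous and $w-u\in\rho K$ for some $\rho<d/2$, then for some $p\in(1,\infty)$,*

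$$\|u'\|_p>R\,\inf\big\{\|v'\|_p\ \big|\ w-v\in K,\ v(0)=w(0),\ v(1)=w(1)\big\}.$$

*Proof.* For small $\theta>0$, put

$$a_j=\theta^{j^2},\qquad t_j=\theta^{2(d+1)j},\qquad K=\Big\{z\ \Big|\ \sum_{j=1}^d|z_j|/a_j\le1\Big\}.$$

Let $[0,t_1]$ be the only interval of level $1$. Divide each interval of level $j$ into five equal parts. In the second and in the fourth part, place one interval of level $j+1$, of length $t_{j+1}$. Let the component $w_j$ equal $a_j$ on the second parts and $-a_j$ on the fourth parts. Let it be continuous, affine on the other parts, and zero outside the intervals of level $j$.

Suppose that, for every $j$, the component $u_j$ oscillates by less than $a_j$ on each interval of level $j$. Then $|w_j-u_j|\ge a_j/2$ throughout the second or the fourth part of that interval. Descending through the levels, we find a time at which $\|w-u\|_*\ge d/2$, a contradiction.

Hence some $u_j$ oscillates by at least $a_j$ within a time $t_j$. Define $p$ by $1-1/p=j/(d+1)$, so that $a_it_i^{1/p-1}=\theta^{(i-j)^2-j^2}$. Hölder's inequality gives $\|u'\|_p\ge\theta^{-j^2}$. The competitor $v$ obtained from $w$ by setting its $j$-th component to zero satisfies $\|v'\|_p\le10d\,2^d\theta^{1-j^2}$. It remains to take $\theta$ small. $\square$

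### 2.4 The Long-Run Energy

Let $\lambda$ be the first Dirichlet eigenvalue of $-\Delta$ in $K$. It is known that $h^2/4\le\lambda\le\pi^2h^2/4$ (see [5]). For $d=1$, the upper bound below is contained in [17].

**Theorem 2.6.** *The limit $\mathcal E=\lim_{T\to\infty}\mathbf ED_T(1)/T$ exists, and $\lambda/45\le\mathcal E\le\lambda$.*

*Proof.* By concatenation, $\mathbf ED_T(1)$ is subadditive in $T$, and it is locally bounded by (2.6). Thus the limit exists. Brownian scaling gives

$$D_T(\rho)\overset d=D_{T/\rho^2}(1).\tag{2.12}$$

By the eigenfunction expansion, $\sqrt sW$ stays in $aK$ up to time $T$ with probability $\exp(-\lambda sT/(2a^2)+o(T))$. The same holds for the bridge $W^\circ(t)=W(t)-tW(T)/T$.

Put $G=\sqrt{D_T(1;W^\circ)}$, so that $D_T(1)=G^2+|W(T)|^2/T$. By (G1), $\operatorname{Var}G\le1$ and $\mathbf P(G=0)\le e^{-(\mathbf EG)^2/2}$. Since $G=0$ whenever the bridge stays in $K$, we get $\mathbf EG^2\le\lambda T+o(T)$.

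For the lower bound, let $g$ be the taut string of $W$ with radius $a<1$, and let $\tilde W$ be an independent copy of $W$. If $\sqrt s\tilde W+g$ stays in $(1-a)K$, then $W+\sqrt s\tilde W$ stays in $K$. Using (G2), Jensen's inequality and (2.12), and letting $T\to\infty$, we find

$$\lambda(1+s)\le\frac{\mathcal E}{sa^2}+\frac{\lambda s}{(1-a)^2}.$$

The choice $a=2/5$, $s=9/32$ gives $\mathcal E\ge9\lambda/400>\lambda/45$. $\square$

## 3 A Minimax State Recovery Strategy

We return to (1.1), with $T=1$ and $\varepsilon$ known. Define

$$\mathrm{BV}_V=\{f\mid J(f)\le V\},\qquad\mathrm{Lip}_V=\{f\mid\|f(t)-f(s)\|\le V|t-s|\}\subset\mathrm{BV}_V.$$

For a class $\mathscr C$, let $\mathcal R(\mathscr C)=\inf_{\hat f}\sup_{f\in\mathscr C}\mathbf E\|\hat f-f\|_2^2$ be the minimax risk. Put

$$\Psi(V):=\varepsilon^2d+(\varepsilon^2hV)^{2/3}.$$

**Definition 3.1.** Let $\hat f_\rho$ be the derivative of the taut string of $Y$ with radius $\rho$. Let $\tilde f$ be a measurable choice of minimizer of

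$$\tfrac12\|u\|_2^2-\int\langle u,\mathrm dY\rangle+\mathcal P(u),\qquad\mathcal P(u)=C_0\big(\varepsilon^2hJ(u)\big)^{2/3},\tag{3.1}$$

where $C_0$ is a sufficiently large universal constant.

The penalty is a concave function of $J(u)$ and lies below its tangents. By (2.4), a nonconstant $\tilde f$ therefore equals $\hat f_\rho$ with the data-driven radius $\rho=2\mathcal P(\tilde f)/(3J(\tilde f))$. A constant $\tilde f$ corresponds to a straight string.

**Theorem 3.2.** *For every $d$, every norm on $\mathbb R^d$ and all $\varepsilon,V>0$,*

$$c\,\Psi(V)\le\mathcal R(\mathrm{Lip}_V)\le\mathcal R(\mathrm{BV}_V)\le\sup_{f\in\mathrm{BV}_V}\mathbf E\|\tilde f-f\|_2^2\le C\,\Psi(V).$$

For the lower bound, we use a fit to pure noise as the prior. The next lemma rests on the transport-entropy argument of [3]. A related comparison between the variance of least squares and the minimax risk appears in [15].

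**Lemma 3.3.** *Let $F$ be a random element of $L^2$, independent of $W$, with $\mathbf E\|F\|_2^2<\infty$ and $\mathbf Ee^{\langle u,F\rangle}\le e^{\|u\|_2^2/2}$ for all $u\in L^2$. Let $Y_s=\sqrt s\int_0^\cdot F+W$, and let $U$ be a discrete function of $F$ with entropy $\mathrm H(U)$. Then*

$$\mathbf E\big\|F-\mathbf E[F\mid Y_s,U]\big\|_2^2\ge(1-s)\,\mathbf E\|F\|_2^2-2\mathrm H(U).$$

*Proof.* Put $m=\mathbf E[F\mid Y_s,U]$. Testing the variational formula for relative entropy with $\langle m,\cdot\rangle$ shows that the posterior has relative entropy at least $\|m\|_2^2/2$ with respect to the prior. Taking expectations, and writing $I$ for mutual information,

$$\tfrac12\mathbf E\|m\|_2^2\le I(F;Y_s,U)\le\tfrac s2\,\mathbf E\|F\|_2^2+\mathrm H(U).$$

The last step bounds $I(F;Y_s)$ by the mean relative entropy of $Y_s$ given $F$ with respect to Wiener measure. The claim follows by orthogonality. $\square$

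*Proof of Theorem 3.2. Upper bound.* By (2.6), $\mathbf E\sqrt{D_1(h2^{-j})}\le\sqrt d+C_12^j$ for $j\ge0$. Put

$$\Theta=\sup_{j\ge0}\Big(\sqrt{D_1(h2^{-j})}-(C_1+1)2^j\Big)_+.$$

Summing the Gaussian tail bounds from (G1) gives $\mathbf E\Theta^2\le Cd$. By (2.3) and Young's inequality, for all $u$ and $j$,

$$\varepsilon\int\langle u,\mathrm dW\rangle\le\tfrac14\|u\|_2^2+2\varepsilon^2\Theta^2+C\varepsilon^24^j+\varepsilon h2^{-j}J(u).$$

Choose the least $j\ge0$ with $8^j\ge hJ(u)/\varepsilon$. If $C_0$ is large enough, we obtain, simultaneously for all $u$,

$$\varepsilon\int\langle u,\mathrm dW\rangle\le\tfrac14\|u\|_2^2+\tfrac12\mathcal P(u)+C\varepsilon^2(1+\Theta^2).\tag{3.2}$$

Thus (3.1) is almost surely coercive, and it attains its minimum by the argument of Lemma A.1.

Compare the values of (3.1) at $\tilde f$ and $f$. With $v=\tilde f-f$,

$$\tfrac12\|v\|_2^2\le\varepsilon\int\langle v,\mathrm dW\rangle+\mathcal P(f)-\mathcal P(\tilde f).$$

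Since $\mathcal P(v)\le\mathcal P(\tilde f)+\mathcal P(f)$, Equation (3.2) yields $\|v\|_2^2\le6\mathcal P(f)+C\varepsilon^2(1+\Theta^2)$. Taking expectations proves the upper bound.

*Lower bound.* The constant signals form a Gaussian location model, so $\mathcal R(\mathrm{Lip}_V)\ge\varepsilon^2d$. Put $\beta=V/\varepsilon$ and $b=(h\beta)^{2/3}$. Since $\Psi(V)=\varepsilon^2(d+b)$, we may assume $b\ge d$.

Let $F$ be the maximizer in (2.7) for an independent Brownian motion $\tilde W$. It is an odd function of $\tilde W$. By the first-order conditions, shifting $\tilde W$ by $g\in\mathscr H$ changes $F$ by at most $\|g'\|_2$ in $L^2$. Hence (G1) shows that $F$ satisfies the hypotheses of Lemma 3.3.

For $\mu>1$, inserting $\mu F$ into (2.7) gives

$$Q_{\mu\beta}(\tilde W)\ge\mu Q_\beta(\tilde W)-\tfrac12\mu^2\|F\|_2^2.$$

By both sides of (2.9),

$$\tfrac\mu2\,\mathbf E\|F\|_2^2\ge b/256-C\mu^{-1/3}b.$$

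A large universal $\mu$ therefore gives $\mathbf E\|F\|_2^2\ge cb$.

The random signal $f=\varepsilon F/\sqrt2$ belongs to $\mathrm{Lip}_V$. By Lemma 3.3 with $s=1/2$ and constant $U$, its Bayes risk is at least $\varepsilon^2\mathbf E\|F\|_2^2/4\ge c\varepsilon^2b$. $\square$

For small noise, the constants can be made explicit.

**Theorem 3.4.** *Fix the norm and $V>0$. Put $a_\varepsilon=(\varepsilon^4\mathcal EV^2)^{1/3}$ and $\rho=a_\varepsilon/V$. As $\varepsilon\to0$,*

$$(0.32-o(1))\,a_\varepsilon\le\mathcal R(\mathrm{BV}_V)\le\sup_{f\in\mathrm{BV}_V}\mathbf E\|\hat f_\rho-f\|_2^2\le(4+o(1))\,a_\varepsilon.$$

*Proof.* Let $v=\hat f_\rho-f$. By (A.1) and (2.3),

$$\|v\|_2^2\le\varepsilon\int\langle v,\mathrm dW\rangle+\rho J(f)-\rho J(\hat f_\rho)\le\varepsilon\sqrt{D_1(\rho/\varepsilon)}\,\|v\|_2+2\rho V.$$

By (2.12), $\varepsilon^2\mathbf ED_1(\rho/\varepsilon)\sim a_\varepsilon$. Thus $z=(\mathbf E\|v\|_2^2/a_\varepsilon)^{1/2}$ is finite and satisfies $z^2\le(1+o(1))z+2$, uniformly in $f$. This proves the upper bound.

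For the lower bound, let $F$ be the derivative of the taut string of $\tilde W$ with radius $\delta$. As before, Lemma 3.3 applies to $F$, and $\mathbf E\|F\|_2^2\sim\mathcal E\delta^{-2}$ as $\delta\to0$. For $\theta\in(0,1)$, inserting $F$ into (2.4) with radius $\theta\delta$ gives

$$\delta^3J(F)\le\frac{\delta^2\big(D_1(\theta\delta;\tilde W)-D_1(\delta;\tilde W)\big)}{2(1-\theta)}\longrightarrow\frac{1+\theta}{2\theta^2}\,\mathcal E.\tag{3.3}$$

The convergence holds in $L^2(\mathbf P)$, by (2.12) and (G1).

Fix $\eta>0$ and $s=2/5$. Define $\delta$ by $V=(1+\eta)\varepsilon\sqrt s\,\mathcal E\delta^{-3}$, and put

$$f=\varepsilon\sqrt sF,\qquad U=\max\{1,\lceil J(f)/V\rceil\}.$$

Taking $\theta$ close to $1$ in (3.3) shows that $\mathbf EU^2\to1$. In particular, $\mathrm H(U)\le\mathbf EU\log2$ stays bounded.

Dividing the data by $k\ge1$ and adding independent noise shows that $\mathcal R(\mathrm{BV}_{kV})\le k^2\mathcal R(\mathrm{BV}_V)$. The Bayes risk given $(Y,U)$ is therefore at most $\mathcal R(\mathrm{BV}_V)\,\mathbf EU^2$. Lemma 3.3 now yields

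$$\mathcal R(\mathrm{BV}_V)\ge(1-o(1))\,\varepsilon^2s(1-s)\mathcal E\delta^{-2}=(1-o(1))\,\frac{s^{2/3}(1-s)}{(1+\eta)^{2/3}}\,a_\varepsilon.$$

Since $s^{2/3}(1-s)>0.32$ and $\eta$ is arbitrary, the claim follows. $\square$

We now carry out Step II. Choose $\hat x\in\mathfrak D(\mathcal A)$ minimizing $\|\mathcal A(\cdot)-\tilde f\|_2$ up to an error $\varepsilon$. As the range of $\mathcal A$ is separable, this can be done measurably.

**Corollary 3.5.** *Suppose that $\|x_1-x_2\|_{\mathscr X}\le L\|\mathcal A(x_1)-\mathcal A(x_2)\|_2$ on $\mathfrak D(\mathcal A)$. Then*

$$\mathbf E\|\hat x-x\|_{\mathscr X}^2\le CL^2\Psi(V)\quad\text{whenever }\mathcal A(x)\in\mathrm{BV}_V.$$

*If $\mathcal A$ is also $L'$-Lipschitz and its range contains $\mathrm{Lip}_V$, every $\mathfrak D(\mathcal A)$-valued estimator has worst-case risk at least $c\Psi(V)/L'^2$ over these states.*

*Proof.* We have $\|\hat x-x\|_{\mathscr X}\le L(2\|\tilde f-f\|_2+\varepsilon)$. Conversely, applying $\mathcal A$ to an estimator of $x$ gives an estimator of $f$. Both claims follow from Theorem 3.2. $\square$

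**Remark 3.6.** In the design of [11], only the values $Y(k/n)$ are observed. The lower bounds then hold a fortiori. For the upper bounds, interpolate $Y$ linearly. Interpolation does not increase $D_1$, and passing from $f$ to its cell averages $f_n$ does not increase $J$. The upper bounds thus hold for estimating $f_n$, and $\|f-f_n\|_2^2\le V^2/(r^2n)$.

The weak rate of [11] is also retained by the estimator of Theorem 3.4, since

$$\sup_t\Big\|\int_0^t(\hat f_\rho-f)-\varepsilon W(t)\Big\|_*\le\rho=O(\varepsilon^{4/3}).$$

## 4 Examples and Applications

Applying Lemma 2.1 to a Gaussian density with covariance $\Sigma$ gives

$$h\le4\sqrt{\operatorname{tr}\Sigma^{-1}}\;\mathbf E\|\Sigma^{1/2}\xi\|_*,\qquad\xi\sim\mathcal N(0,I_d).\tag{4.1}$$

### 4.1 Separate and Simultaneous Changes

For the $\ell^1$-norm, $K$ is a cube and the string is the componentwise one of [11]. Here $\lambda=\pi^2d/4$ and $h\asymp\sqrt d$, while [16] gives $\mathcal E=\lambda/6$. For the Euclidean norm, $h=d$. The group fused lasso with the radius of Definition 3.1 is thus minimax up to a universal factor, with risk $\asymp\varepsilon^2d+(\varepsilon^2dV)^{2/3}$.

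### 4.2 Low-Rank Changes

Let $f(t)$ be a $d_1\times d_2$ matrix, $d_1\le d_2$, with variation measured in the nuclear norm. Then $d=d_1d_2$, and $K$ is the operator norm ball. The inclusion $K\subset\sqrt{d_1}\,\mathbb B$ and Equation (4.1), with $\Sigma=I$ and $\mathbf E\|\xi\|_*\le2\sqrt{d_2}$, give

$$d_2\sqrt{d_1}\le h\le8d_2\sqrt{d_1}.$$

No method that treats the channels separately attains the resulting risk. Indeed, let all entries of $f$ equal one scalar function of variation at most $V/\sqrt d$, so that $J(f)\le V$. Theorem 3.2 in dimension one shows that such a method has worst-case risk at least

$$cd\big(\varepsilon^2V/\sqrt d\big)^{2/3}=c\,(\varepsilon^2d_1d_2V)^{2/3}.$$

For small $\varepsilon$, this exceeds the minimax risk by a factor of order $d_1^{1/3}$.

### 4.3 Dynamic Linear Inverse Problems

Let $f(t)=Ax(t)$, where $A$ is symmetric positive definite and $x$ has Euclidean variation at most $V$. Then $\|z\|_*=|Az|$. The field $Az$ has length at most $1$ on $K$ and divergence $\operatorname{tr}A$. Together with (4.1) for $\Sigma=A^{-1}$, this gives

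$$\operatorname{tr}A\le h\le4\operatorname{tr}A.$$

The minimax risk for estimating the output $Ax$ is therefore $\asymp\varepsilon^2d+(\varepsilon^2V\operatorname{tr}A)^{2/3}$.

## 5 Conclusions

Both optimality properties of the scalar taut string extend, up to universal constants, to every dimension and every symmetric convex tube. Universal minimality holds around Brownian paths, although it fails for general ones. Minimax optimality holds at every noise level. In both cases, the Cheeger constant of the cross-section sets the scale.

Our results assume isotropic Gaussian noise, with speed and loss measured in the Euclidean norm. The curve of Theorem 2.2 is constructed from the Cheeger set. We have not shown that the energy minimizer itself is nearly optimal for $p>2$.

## A The Obstacle Problem in a Convex Tube

For $d=1$, the following equivalence is well known [10, 19].

**Lemma A.1.** *The maximum in (2.4) is attained at a unique $u$. Its primitive $g$ is the unique minimizer in (2.2), the identity (2.4) holds, and*

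$$\int\langle v,\mathrm d(w-g)\rangle\le\rho J(v)\quad\text{whenever }J(v)<\infty,\text{ with equality for }v=u.\tag{A.1}$$

*Proof.* Every competitor $\bar g$ in (2.2) with radius $\rho'$ satisfies

$$\Big|\int\langle v,\mathrm dw\rangle-\langle v,\bar g'\rangle\Big|\le\rho'J(v).\tag{A.2}$$

Polygonal competitors exist for every $\rho'>0$. Taking $\rho'=\rho/2$ shows that maximizing sequences are bounded in $L^2$ and in variation. Letting $\rho'\to0$ shows that $v\mapsto\int\langle v,\mathrm dw\rangle$ is $L^2$-continuous on such bounded sets. Helly's theorem, lower semicontinuity of $J$ and strict concavity yield a unique maximizer $u$.

Since $J$ is a seminorm, the optimality condition is (A.1). Constant test functions give $g(T)=w(T)$. Test functions $z\mathbf 1_{[0,t]}$ give $w(t)-g(t)\in\rho K$.

For any competitor $\bar g$ of radius $\rho$, Equations (A.1) and (A.2) imply

$$\|u\|_2^2=\int\langle u,\mathrm dw\rangle-\rho J(u)\le\langle u,\bar g'\rangle.$$

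Hence $\|u\|_2\le\|\bar g'\|_2$, with equality only for $\bar g=g$. The value of the maximum is $\frac12\|u\|_2^2$. $\square$
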